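\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\thh}{\operatorname{th}}

\begin{document}

\title{Optimal Sparse Density Ratio Estimation\\ under Heavy Shared Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sparse estimation of a log-linear density ratio when most observations may be outliers.
Existing guarantees for heavy contamination need a weight function that is known in advance to be small on the outliers.
We show that this knowledge is unnecessary when the contamination is shared, that is, when one unknown outlier distribution enters every dataset in the same unknown proportion $\varepsilon<1$.
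The outliers may overlap the inliers arbitrarily.
From two datasets of size $n$, a polynomial-time estimator recovers the direction of a $k$-sparse parameter in $\R^d$ at the rate $\{k\log d/((1-\varepsilon)^2n)\}^{1/4}$.
This rate is minimax optimal, and the length of the parameter is not identifiable.
For $k$ coefficients of comparable size, support recovery has sample complexity $k^3/(1-\varepsilon)^2$, up to logarithmic factors.
From three datasets, the density ratios themselves can be estimated in polynomial time at the optimal rate $\{k\log d/((1-\varepsilon)^2n)\}^{1/2}$.
With one more logarithmic factor, the upper bounds cover unbounded density ratios, including changes between dense Gaussian graphical models.
\end{abstract}

\section{Introduction}

Density ratio estimation (DRE) compares two distributions through a model for their ratio, leaving each distribution unspecified \cite{SSK}.
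When the ratio is log-linear with a sparse parameter, the support of the parameter lists the features, or the edges of a Markov network, that have changed \cite{Liu17}.

Outliers can destroy this comparison, and several robust estimators have been proposed \cite{Trim,NF24}.
The closest to our work is Weighted DRE of Nagumo and Fujisawa \cite{NF24,NF25}.
It aims at doubly strong robustness: both datasets may be contaminated, and, as in \cite{FE}, the contamination ratios need not be small.
In \cite{NF25}, it is shown to recover the support when $n\gtrsim k^3\log d$ and $k^{3/2}\varepsilon\nu$ is small, where $\nu$ measures the size of a prescribed weight function on the outliers.
Under heavy contamination, the user must therefore know where the outliers are.
If they lie among the inliers, no weight function satisfies the condition.

Some assumption is unavoidable, because consistent estimation is impossible under a fixed proportion of unrestricted contamination \cite{CGR}.
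We use an assumption that becomes available only when several datasets are contaminated: the outliers may be anywhere, but the same mechanism produces them in each dataset.
We call this \emph{shared contamination}.
It describes a sensor that fails in the same way before and after a change.
It holds by design in a randomized experiment in which an unknown subpopulation ignores the assignment \cite{IR}.
The contaminated experiment in \cite{NF25} is also of this type, although the theory there does not use this fact.

Shared outliers cancel in the difference of the two observed distributions, but two obstacles remain.
First, this difference is proportional to $(r-1)q^*$, where $r$ is the density ratio and $q^*$ is an unknown density.
Estimating equations for $r$ need the two clean distributions separately, and they are not available.
Second, the pooled data have no usable regularity, because the outliers are arbitrary and may be in the majority.
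The natural remedy, fitting the sign of the difference by minimizing a classification error, is a nonconvex problem.

This paper overcomes both obstacles and determines the price of shared contamination.
Let $\alpha=1-\varepsilon$.
For bounded features and parameters of length of order one, the results are as follows.
\begin{enumerate}
\item From two datasets, the direction of the parameter can be estimated in polynomial time with error of order $\{k\log d/(\alpha^2n)\}^{1/4}$ (Theorem \ref{thm:two}).
The estimator needs no weight function, no knowledge of $\varepsilon$, and no incoherence condition.
It also tolerates a small amount of contamination that is not shared.
\item The fourth root cannot be improved, and one coordinate is almost as hard to estimate as the whole vector (Theorem \ref{thm:lower}).
Consequently, for coefficients of comparable size, $k^3/\alpha^2$ observations are necessary and sufficient for support recovery, up to logarithmic factors.
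\item A third dataset restores the parametric rate.
The complete density ratios can be estimated in polynomial time with error of order $\{k\log d/(\alpha^2n)\}^{1/2}$, which is again optimal (Theorem \ref{thm:three}).
\end{enumerate}

If we regard the dataset index as a label, the two-dataset problem has the sign structure of Manski's binary choice model \cite{Manski,MBR}, or of Massart noise \cite{MN} with flip probabilities up to $1/2$.
The latter problem has superpolynomial statistical query lower bounds even for Gaussian covariates \cite{DKKTZ}.
Our algorithm builds on the methods of \cite{ZSA,ZL}, which run mirror descent on observations near the current decision boundary.
Those results assume that the whole covariate distribution is regular, which fails here.
We also borrow inverse-margin weights from \cite{CKST} and multi-stage sparse dual averaging from \cite{ANW}.
Consistency under a fixed contamination ratio is known in other structured models, such as regression with clean covariates \cite{DNS,DGKPX}, mixtures with a known component \cite{PS}, and two distributions that contaminate each other \cite{SBH}.
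The cancellation of a shared component is classical in the analysis of noncompliance \cite{IR}, and \cite{CQZ} combine it with a density ratio model.
There, the treatment actually received is observed and separates the components.
We have no such information.

Section \ref{sec:dre} presents the identities behind the estimators.
Section \ref{sec:main} states the assumptions and the main theorems.
Section \ref{sec:outline} defines the estimators and derives the upper bounds from three lemmas.
The appendices contain all remaining proofs.

\section{Density Ratio Estimation}\label{sec:dre}

\subsection{Estimation with a Prescribed Weight}

Let $p^*$ and $q^*$ be the clean reference and target distributions, and let $h$ be a feature map with values in $\R^d$, $d\ge2$.
The log-linear model is
\begin{equation}\label{eq:model}
r(x)=\frac{dp^*}{dq^*}(x)=C^*\exp\left(\theta^{*T}h(x)\right).
\end{equation}
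The data in \cite{NF25} come from
\begin{equation}\label{eq:NF}
p^\dagger=(1-\varepsilon_p)p^*+\varepsilon_p\delta_p,\qquad
q^\dagger=(1-\varepsilon_q)q^*+\varepsilon_q\delta_q.
\end{equation}
Multiplying both densities by a weight $w$ does not change $\theta^*$.
Weighted DRE exploits this freedom by choosing $w$ so that $w\delta_p$ and $w\delta_q$ are both negligible.

\subsection{Self-Weighted Estimation}

Suppose instead that $\varepsilon_p=\varepsilon_q=1-\alpha$ and $\delta_p=\delta_q$.
Then $p^\dagger-q^\dagger=\alpha(r-1)q^*$ has the sign of $\log r$, and this remains true after multiplication by any weight $w\ge0$.
The weight is no longer needed to remove outliers, so we can use it to locate the boundary $\{r=1\}$.
Given a candidate $f$ for a positive multiple of $\log r$, we use the weight $K_\gamma(f(x))$, where
\begin{equation}\label{eq:K}
K_\gamma(t)=\begin{cases}1,&|t|\le\gamma,\\ \gamma^2/|t|,&|t|>\gamma,\end{cases}\qquad 0<\gamma\le1.
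\end{equation}
The central part corrects a boundary that passes through the inliers at a wrong angle.
The tail corrects a boundary that misses the inliers.

Now consider three clean distributions $p_0^*=q^*$, $p_1^*=r_1q^*$ and $p_2^*=r_2q^*$ with shared contamination.
Both the outliers and $q^*$ can be eliminated:
\begin{equation}\label{eq:three}
(r_2-1)(p_1^\dagger-p_0^\dagger)=(r_1-1)(p_2^\dagger-p_0^\dagger).
\end{equation}
We use a bounded form of this identity.
For $y,y'\in\R^2$, let
\[
\pi(y)=\frac{(1,e^{y_1},e^{y_2})}{1+e^{y_1}+e^{y_2}},\qquad
\psi=(\pi_2-\pi_1,\ \pi_0-\pi_2,\ \pi_1-\pi_0),\qquad
\Delta(y,y')=\psi(y)^T\pi(y').
\]
The entries of $\psi$ sum to zero, and $\Delta(y,y)=0$.
The function $\Delta$ and its first two derivatives are bounded.
Up to a smooth nonvanishing factor,
\begin{equation}\label{eq:Delta}
\Delta(y,y')\ \propto\ (e^{y'_1}-1)(e^{y_2}-1)-(e^{y'_2}-1)(e^{y_1}-1).
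\end{equation}
The weights $K_\gamma$ and $\psi$ are both computed from the current estimate, so we call the resulting methods \emph{Self-Weighted DRE}.

\section{Non-asymptotic Analysis of Self-Weighted DRE}\label{sec:main}

\subsection{Problem Setting}

We observe two independent i.i.d.\ samples of size $n$ from $p^\dagger$ and $q^\dagger$, where
\begin{equation}\label{eq:shared}
\TV\left(p^\dagger,\alpha p^*+\varepsilon\delta\right)\le\eta,\qquad
\TV\left(q^\dagger,\alpha q^*+\varepsilon\delta\right)\le\eta,\qquad \alpha=1-\varepsilon\in(0,1].
\end{equation}
The distribution $\delta$ is arbitrary, and $\eta$ measures the contamination that is not shared.
Model \eqref{eq:NF} always satisfies \eqref{eq:shared} with $\varepsilon=\min\{\varepsilon_p,\varepsilon_q\}$ and $\eta=|\varepsilon_p-\varepsilon_q|+\varepsilon\TV(\delta_p,\delta_q)$.

The parameter $\theta^*\ne0$ in \eqref{eq:model} has at most $k$ nonzero entries.
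We write
\[
\sigma=\|\theta^*\|_2,\qquad u^*=\theta^*/\sigma,\qquad f^*=\sigma^{-1}\log r,\qquad a=\alpha\sigma.
\]
Thus $u^*$ is the direction of the change, and $a$ is its strength after contamination.

\medskip
\textit{Notation.}
Let $m=\E_{q^*}[h]$, and let $\F$ be the space of functions $f=t+u^T(h-m)$.
We call $u$ the slope of $f$, and we give $\F$ the Euclidean structure $\|f\|^2=t^2+\|u\|_2^2$.
The operator $H_s$ keeps the $s$ entries of a vector that are largest in absolute value and sets the others to zero.
The positive constants $c$ and $C$ may change from line to line.
They depend only on the quantities $L$, $\kappa(\cdot)$ and $\lambda(\cdot)$ in the assumptions below.

\subsection{Assumptions for Two Datasets}

All assumptions concern the clean distributions.
Fix $L\ge1$.

\begin{assumption}[Tail Assumption]\label{as:tail}
We have $\sigma\le L$, $\|m\|_\infty\le L$ and $\operatorname{Cov}_{q^*}(h)\succeq L^{-2}I$.
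For every unit vector $u$ and $P\in\{p^*,q^*\}$,
\[
\E_P\exp\left(|u^T(h-m)|/L\right)\le2.
\]
\end{assumption}

This assumption permits unbounded features and an unbounded ratio.
With the Paley--Zygmund inequality, it gives
\begin{equation}\label{eq:moments}
\|f\|_{L^4(P)}\le C\|f\|,\qquad q^*\left(|f|\ge c\|f\|\right)\ge c\qquad(f\in\F).
\end{equation}
Since $\E_{q^*}f^*\le0\le\E_{p^*}f^*$, it also gives $|\E_{q^*}f^*|\le L$, and hence $1\le\|f^*\|\le2L$.

\begin{assumption}[No-Gap Assumption]\label{as:gap}
For every $\tau\in(0,1/2]$, there is $\kappa(\tau)>0$ with the following property.
If $f,g\in\F$ are orthonormal and $\tau\le q^*(f>0)\le1-\tau$, then
\[
q^*\left(|f|\le\gamma,\ |g|\ge\kappa(\tau)\right)\ge\kappa(\tau)\gamma\qquad(0<\gamma\le1).
\]
\end{assumption}

\begin{assumption}[Margin Assumption]\label{as:margin}
For all $\gamma>0$, we have $q^*(|f^*|\le\gamma)\le L\gamma$.
\end{assumption}

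Assumption \ref{as:gap} says that a boundary which splits the inliers has inliers spread along it.
Without a condition of this kind, the boundary could be rotated inside an empty region.
Neither assumption requires a smooth density.

\subsection{Assumption for Three Datasets}

With three datasets, each $r_j$ has the form \eqref{eq:model} with a $k$-sparse parameter $\theta_j^*$.
We observe $n$ points from each $p_j^\dagger$, where $\TV(p_j^\dagger,\alpha p_j^*+\varepsilon\delta)\le\eta$ for $j=0,1,2$.
Let $\ell=(\log r_1,\log r_2)\in\F^2$.

\begin{assumption}[Dependency Assumption]\label{as:dep}
We have $\|\theta_j^*\|_2\ge1/L$ for $j=1,2$.
For every $R\ge1$, there is $\lambda(R)>0$ such that
\[
\E_{q^*}\left[\Delta(f,\ell)^2\right]\ge\lambda(R)\|f-\ell\|^2
\]
for all $f\in\F^2$ with $1/R\le\|f\|\le R$.
\end{assumption}

The lower bound on $\|f\|$ excludes the trivial solution $r_1=r_2=1$ of \eqref{eq:three}.
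In the standard models, it suffices that the two changes are not parallel.

\begin{proposition}\label{prop:examples}
Suppose that Assumption \ref{as:tail} holds for each ratio under consideration, and that $1/M\le dq^*/dq_0\le M$, where either
\begin{enumerate}
\item[(a)] the law of $h$ under $q_0$ is log-concave, or
\item[(b)] $q_0=N(0,\Sigma)$, the eigenvalues of $\Sigma$ lie in $[1/M,M]$, and $h(x)=(x_ix_j)_{i\le j}$.
\end{enumerate}
Then Assumption \ref{as:gap} holds.
Assumption \ref{as:dep} holds if the Gram matrix of $\theta_1^*,\theta_2^*$ is at least $I/M$.
Assumption \ref{as:margin} holds in case (a).
It holds in case (b) if the matrix of the quadratic form $u^{*T}h$ is at Frobenius distance at least $1/M$ from all matrices of rank at most two.
The resulting constants depend only on $L$ and $M$.
\end{proposition}

Appendix \ref{app:examples} proves this proposition.
In case (b), Assumption \ref{as:tail} follows from the sub-exponential tails of Gaussian quadratic forms when the precision matrices are well conditioned and their difference has bounded Frobenius norm.
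The precision matrices may be dense.

\subsection{Main Theorems}

Fix an accuracy $\phi\in(0,1/2]$ and a failure probability $\zeta\in(0,1/2]$.
Let $D=C\log(2k/\phi)$.
If $\|h\|_\infty$ is bounded on the clean support, $D$ may instead be any such bound with $D\ge L$.

\begin{theorem}[Two Datasets]\label{thm:two}
Suppose that Assumptions \ref{as:tail}, \ref{as:gap} and \ref{as:margin} hold, and that
\[
n\ge C\,\frac{D^2k\log(d/\zeta)}{a^2\phi^4},\qquad \eta\le c\,\frac{a\phi^2}{D\sqrt k}.
\]
Then Self-Weighted DRE runs in time polynomial in $n$ and $d$, and with probability at least $1-\zeta$ it returns a unit vector $\hat u$ with
\[
\|\hat u-u^*\|_2\le\phi.
\]
On this event, if every nonzero entry of $u^*$ exceeds $2\phi$ in absolute value, thresholding $\hat u$ at $\phi$ gives the signed support of $\theta^*$.
Apart from the data, the estimator uses only $k$, $\phi$, $D$, $L$ and $\kappa(\cdot)$.
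\end{theorem}

Suppose that $a$ and $D$ are constants and the nonzero entries of $u^*$ are of order $k^{-1/2}$.
Support recovery then holds when $n\gtrsim k^3\log d$ and $k^{3/2}\eta$ is small.
These conditions have the same form as those of \cite{NF25}, with the unshared contamination $\eta$ in place of the weighted contamination $\varepsilon\nu$.
When a suitable weight is known, \cite{NF25} obtains a faster rate and also estimates $\sigma$.
The next theorem shows that neither is possible in our setting.

For $\varepsilon\in[1/2,1)$ and $\sigma\in(0,1]$, let $\mathcal M$ be the class of instances with $h(x)=x$ on $[-1,1]^d$, $\eta=0$, contamination ratio at most $\varepsilon$, and $k$-sparse $\theta^*$ with $\sigma\le\|\theta^*\|_2\le2\sigma$.
We require Assumptions \ref{as:tail}--\ref{as:margin} with suitable absolute $L$ and $\kappa(\cdot)$.
As before, $u^*=\theta^*/\|\theta^*\|_2$ and $a=(1-\varepsilon)\sigma$.

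\begin{theorem}[Limits of Two Datasets]\label{thm:lower}
There is an absolute constant $c>0$ such that the following statements hold for $2\le k\le cd$.
\begin{enumerate}
\item[(i)] For every estimator $\hat u$, there is an instance in $\mathcal M$ on which, with probability at least $1/2$,
\[
\|\hat u-u^*\|_2\ge c\min\left\{1,\left(\frac{k\log(d/k)}{a^2n}\right)^{1/4}\right\}.
\]
\item[(ii)] Let $0<\beta\le c/\sqrt k$ and $n\log^2(en)\le ck/(a^2\beta^4)$.
Every estimator of the support fails with probability at least $1/3$ on some instance in $\mathcal M$ whose nonzero entries satisfy $|u_j^*|\ge\beta/2$.
\item[(iii)] Two instances in $\mathcal M$, with $\theta^*=\sigma e_1$ and $\theta^*=1.05\,\sigma e_1$, have the same $(p^\dagger,q^\dagger)$.
If $\eta>0$ is allowed, so do two instances whose directions differ by at least $c\min\{1,(\eta/a)^{1/2}\}$.
\end{enumerate}
\end{theorem}

Part (i) matches Theorem \ref{thm:two} up to a constant whenever $k\le d^{0.99}$.
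Part (ii) shows that thresholding an $\ell_2$-accurate estimate is optimal for support recovery, up to logarithmic factors.
Taking $\beta\asymp k^{-1/2}$ shows that the factor $k^3$ is necessary.

\begin{theorem}[Three Datasets]\label{thm:three}
Suppose that Assumptions \ref{as:tail}--\ref{as:margin} hold for both pairs $(p_j^*,q^*)$, that Assumption \ref{as:dep} holds, and that
\[
n\ge C\,\frac{D^2k\log(d/\zeta)}{\alpha^2\phi^2},\qquad \eta\le c\,\frac{\alpha\phi}{D\sqrt k}.
\]
Then a polynomial-time estimator, which does not use $\varepsilon$, returns $\hat\ell\in\F^2$ with $\|\hat\ell-\ell\|\le\phi$ with probability at least $1-\zeta$.
In particular, its slopes satisfy $\|\hat\theta_j-\theta_j^*\|_2\le\phi$ for $j=1,2$.

Conversely, let $\varepsilon\ge1/2$ and $2\le k\le cd$.
For every estimator, there is an instance with $\eta=0$ and $\|h\|_\infty\le1$, satisfying the assumptions with absolute constants, on which
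\[
\|\hat\theta_2-\theta_2^*\|_2\ge c\min\left\{1,\left(\frac{k\log(d/k)}{\alpha^2n}\right)^{1/2}\right\}
\]
with probability at least $1/2$.
\end{theorem}

With three datasets, arbitrary shared contamination therefore costs only a factor $(1-\varepsilon)^{-2}$ in the sample size.

\section{Proof Outline of Main Theorems}\label{sec:outline}

Sections \ref{sec:init}--\ref{sec:opt} define the estimator and prove Theorem \ref{thm:two} from three lemmas, whose proofs are in Appendix \ref{app:lemmas}.
Section \ref{sec:proofthree} proves the upper bound of Theorem \ref{thm:three}.
Appendix \ref{app:lower} proves the lower bounds.
Every step uses fresh observations, and we condition on the success of the earlier steps.
If a step is undefined, the output is arbitrary.

\subsection{Initialization}\label{sec:init}

Let $\mu=(p^*+q^*)/2$ and $T=(2/\sigma)\tanh(\sigma f^*/2)$.
Then $p^*-q^*=\sigma T\mu$, and
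\begin{equation}\label{eq:T}
\int T\,d\mu=0,\qquad \operatorname{sign}T=\operatorname{sign}f^*,\qquad c\min\{1,|f^*|\}\le|T|\le|f^*|.
\end{equation}
We arrange the data in pairs $(X,X')\sim p^\dagger\otimes q^\dagger$ and write $\Gamma[g]=g(X)-g(X')$.
For bounded $g$, the shared outliers cancel, and \eqref{eq:shared} gives
\[
\left|\E\Gamma[g]-a\int Tg\,d\mu\right|\le4\eta\|g\|_\infty.
\]
Let $h^D$ be $h$ with every coordinate clipped to $[-D,D]$, and let $\xi=\max_j\|h_j-h_j^D\|_{L^2(\mu)}$.
Assumption \ref{as:tail} gives $\xi\le Ce^{-cD}$, and $\xi=0$ in the bounded case.
The hypotheses of Theorem \ref{thm:two} therefore ensure
\begin{equation}\label{eq:small}
D\sqrt{\frac{\log(d/\zeta)}{n}}+D\eta+a\xi\le c_0\frac{a\phi^2}{\sqrt k},
\end{equation}
where $c_0>0$ is a constant that we may take as small as needed.
The constants below do not depend on $c_0$.
For every real or complex weight with $|w|\le1$, we obtain
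\begin{equation}\label{eq:bias}
\left\|\E\Gamma\left[w\cdot(1,h^D)\right]-a\int Tw\cdot(1,h)\,d\mu\right\|_\infty\le Cc_0\frac{a\phi^2}{\sqrt k}.
\end{equation}

Even the center of the inliers is unknown, so we begin with two preliminary steps.
Each uses a quarter of the pairs, and $\hat\E$ denotes the corresponding average.

\textit{Step 1.} Let $u^\circ$ be $H_s(\hat\E\Gamma[h^D])$ normalized to unit length, where $s=\min\{d,\lceil C_1k\rceil\}$.

\textit{Step 2.} With $w=\exp(ic_1u^{\circ T}h)$, let $\hat m=\operatorname{Re}\left(\hat\E\Gamma[wh^D]/\hat\E\Gamma[w]\right)$.

For $b=(b_0,u)\in\R^{d+1}$, write $f_b=b_0+u^T(h-\hat m)$.

\begin{lemma}\label{lem:init}
For suitable constants $C_1$ and $c_1$, with probability at least $1-\zeta/2$ we have $u^{\circ T}u^*\ge c$, $\|\hat m\|_\infty\le C$ and, for all $b$,
\begin{equation}\label{eq:norms}
\|f_b\|\le C\|b\|_2+Cc_0\frac{\|b\|_1}{\sqrt k},\qquad
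\|b\|_2\le C\|f_b\|+Cc_0\frac{\|b\|_1}{\sqrt k}.
\end{equation}
\end{lemma}

We fix the unidentified scale by requiring $u^{\circ T}u=1$.
The target is thus $f^\circ=f^*/(u^{\circ T}u^*)$.
Write $f^\circ=f_{b^*}$.
The vector $b^*$ is $(k+1)$-sparse, so \eqref{eq:norms} gives $\|b^*\|_2\le R$ for a constant $R$.

\subsection{Global Drift}

The next lemma is the central step.
It shows that the self-weighted contrast points toward the target from every admissible candidate that is not already close to it.

\begin{lemma}\label{lem:drift}
Let $f\in\F$ have slope $u$ with $u^{\circ T}u=1$, and let $\|f\|\le R'$.
Then, for $0<\gamma\le1$,
\[
\int T\,K_\gamma(f)\,(f^\circ-f)\,d\mu\ge c\gamma^2\left(\|f-f^\circ\|-C\gamma\right),
\]
where the constants may also depend on $R'$.
\end{lemma}

\subsection{Estimation Error}\label{sec:opt}

A multi-stage dual averaging scheme, in the manner of \cite{ANW,ZSA}, turns drift into an error bound.

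\begin{lemma}\label{lem:halving}
Let $B\subset\R^N$, $N\ge3$, be closed and convex, and let $b^*\in B$ be $s$-sparse.
Suppose that we know a point within Euclidean distance $\rho_0$ of $b^*$.
For each $\rho=2^{-j}\rho_0>\phi$, suppose that one fresh observation gives a vector $G_\rho(b)$ with $\|G_\rho(b)\|_\infty\le\bar G$ and
\begin{equation}\label{eq:driftcond}
\E G_\rho(b)^T(b^*-b)\ge A_\rho\left(\|b-b^*\|_2-\rho/4\right)
\end{equation}
for all $b\in B$ with $\|b-b^*\|_1\le6\sqrt s\rho$, where $0<A\rho/\phi\le A_\rho\le\bar G$.
Then $n\ge C\bar G^2s\log(N/\zeta)/A^2$ observations yield $\hat b$ with $\|\hat b-b^*\|_2\le\phi$, with probability at least $1-\zeta$.
The procedure solves one convex program per observation and does not use $A$ or $A_\rho$.
\end{lemma}

\textit{Step 3.} Let $z=(1,h^D-\hat m)$.
Apply Lemma \ref{lem:halving} to the remaining pairs, starting from $0$, with $\rho_0=R$, $s=k+1$ and
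\[
B=\{b=(b_0,u):\|b\|_2\le R,\ u^{\circ T}u=1\},\qquad G_\rho(b)=\Gamma\left[K_{c_2\rho}(f_b)\,z\right].
\]
Return the normalized slope $\hat u$ of $f_{\hat b}$.

\begin{proof}[Proof of Theorem \ref{thm:two}]
We may take $\bar G=CD$.
For $b$ as in \eqref{eq:driftcond}, the first inequality in \eqref{eq:norms} gives $\|f_b\|\le C$.
Lemma \ref{lem:drift}, \eqref{eq:bias} and the second inequality in \eqref{eq:norms} then give
\[
\E G_\rho(b)^T(b^*-b)\ge ca(c_2\rho)^2\left(\|b-b^*\|_2-Cc_0\rho-Cc_2\rho\right)-Cc_0a\phi^2\rho.
\]
Choose $c_2$ small, and then $c_0$ small.
Since $\phi<\rho$, condition \eqref{eq:driftcond} holds with $A_\rho=ca\rho^2$, and we may take $A=ca\phi^2$.
Lemma \ref{lem:halving}, used with $\zeta/2$, gives $\|\hat b-b^*\|_2\le\phi$.
The slope of $f^\circ$ has length at least one, so $\|\hat u-u^*\|_2\le2\phi$.
Replacing $\phi$ by $\phi/2$ proves the error bound, and the statement about the support follows.
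Each convex program is over an intersection of two norm balls and a hyperplane, so the total time is polynomial.
\end{proof}

\subsection{Three Datasets}\label{sec:proofthree}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:three}]
Now \eqref{eq:small} holds with $\alpha$ in place of $a$ and $\phi$ in place of $\phi^2$.
The procedure has three parts.

\textit{Candidates.}
Run Steps 1--3 for both pairs $(p_j^\dagger,p_0^\dagger)$ with a small constant accuracy $\phi_0$.
We use the center $\hat m$ from the first pair for both, which is allowed because \eqref{eq:norms} involves only $q^*$.
For $b=(b^1,b^2)\in\R^{2d+2}$, write $f_b=(f_{b^1},f_{b^2})$, and from now on define $b^*$ by $f_{b^*}=\ell$.
Each $\log r_j$ is the corresponding target $f^\circ$ multiplied by a number in $[c,L]$.
Let
\[
\mathcal C=\left\{\left(t_1H_{k+1}(\hat b^1),\,t_2H_{k+1}(\hat b^2)\right):t_1,t_2\in\phi_0\Z\cap[c/2,2L]\right\}.
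\]
This set has at most $C\phi_0^{-2}$ elements, and one of them, $b^\sharp$, satisfies $\|b^\sharp-b^*\|_2\le C\phi_0$.
The candidates are sparse, so \eqref{eq:norms} gives $c\le\|f_b\|\le C$ and $\|f_b-\ell\|\asymp\|b-b^*\|_2$ on $\mathcal C$.

\textit{Selection.}
For a triple $(X_0,X_1,X_2)$ with one point from each dataset, let
\[
\Gamma_b[g]=\sum_{j=0}^2\psi_j(f_b(X_j))\,g(X_j).
\]
Put $\bar\mu=p_0^*+p_1^*+p_2^*$, so that $p_j^*=\pi_j(\ell)\bar\mu$.
Because $\sum_j\psi_j=0$, the shared outliers cancel:
\begin{equation}\label{eq:cancel3}
\left|\E\Gamma_b[g]-\alpha\int\Delta(f_b,\ell)\,g\,d\bar\mu\right|\le C\eta\|g\|_\infty.
\end{equation}
Choose $\tilde b\in\mathcal C$ to minimize
\[
\max_{b'\in\mathcal C}\left|\hat\E\Gamma_b[\Delta(f_b,f_{b'})]\right|.
\]
By Hoeffding's inequality, all these averages are within $\alpha\phi_0$ of the main term in \eqref{eq:cancel3}, provided that $c_0$ is small in terms of $\phi_0$.
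The criterion at $b^\sharp$ is at most $C\alpha\phi_0$.
At any $b$, taking $b'=b^\sharp$ and using Assumption \ref{as:dep} shows that it is at least $\alpha(c\|b-b^*\|_2^2-C\phi_0)$.
Hence $\|\tilde b-b^*\|_2\le\rho_0:=C\sqrt{\phi_0}$.

\textit{Refinement.}
Let $B$ be the Euclidean ball of radius $\rho_0$ around $\tilde b$.
Let $J_j(y)$ be the derivative of $\Delta(y,y')$ in $y_j'$ at $y'=y$, and set
\[
G_\rho(b)=\Gamma_b\left[\left(J_1(f_b)z,\ J_2(f_b)z\right)\right].
\]
Pointwise, $|\Delta(f_b,\ell)|\le C|f_b-\ell|$, and Taylor's theorem gives
\[
\left|J(f_b)^T(\ell-f_b)-\Delta(f_b,\ell)\right|\le C|f_b-\ell|^2.
\]
Take $b$ as in \eqref{eq:driftcond} with $s=2k+2$, and write $e_b=\|f_b-\ell\|$.
By \eqref{eq:norms}, $e_b\le C\rho_0$.
For small $\phi_0$, Assumption \ref{as:dep} applies to $f_b$.
Together with \eqref{eq:moments}, \eqref{eq:cancel3} and the clipping bound, it gives
\[
\E G_\rho(b)^T(b^*-b)\ge\alpha\left(ce_b^2-Ce_b^3\right)-Cc_0\alpha\phi\rho.
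\]
Choose $\phi_0$ so small that the cubic term is at most half the quadratic term, and then choose $c_0$ small.
With $x=\|b-b^*\|_2$, \eqref{eq:norms} shows that the right side is at least
\[
c\alpha\left(x^2-\rho^2/16\right)\ge(c\alpha\rho/2)(x-\rho/4).
\]
Lemma \ref{lem:halving} applies with $A=c\alpha\phi$ and $\bar G=CD$, and gives $\|\hat b-b^*\|_2\le\phi$.
Then $\hat\ell=f_{H_s(\hat b)}$ satisfies $\|\hat\ell-\ell\|\le C\phi$ by \eqref{eq:norms}.
Rescaling $\phi$ and $\zeta$ by constants completes the proof.
\end{proof}

\section{Conclusion}

When contamination is shared, sparse changes can be recovered at any contamination ratio below one without knowing where the outliers lie.
Two datasets determine the direction of the change at a fourth-root rate, and three determine the density ratios at the parametric rate.
Both rates are optimal and are attained in polynomial time.

Some questions remain open.
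Assumption \ref{as:gap} excludes discrete features.
Unequal contamination ratios are handled only through $\eta$.
Theorem \ref{thm:lower}(iii) shows that the condition on $\eta$ in Theorem \ref{thm:two} is sharp up to the factor $D\sqrt k$, and we have not determined whether an efficient estimator can avoid this factor.

\appendix

\section{Proofs of Lemmas in Section \ref{sec:outline}}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:init}}

Let $v=a\int Th\,d\mu=a\int T(h-m)\,d\mu$.
By \eqref{eq:moments} and \eqref{eq:T},
\[
\|v\|_2\le Ca,\qquad v^Tu^*=a\int Tf^*\,d\mu\ge c_3a.
\]
By Hoeffding's inequality, \eqref{eq:small} and \eqref{eq:bias}, the following holds with probability at least $1-\zeta/2$.
Each coordinate of each average in Steps 1 and 2 is within $Cc_0a/\sqrt k$ of its main term in \eqref{eq:bias}.
We work on this event.

Write $\hat v=\hat\E\Gamma[h^D]$.
If $c_0\sqrt{C_1}\le1$, then $\|H_s\hat v\|_2\le Ca$, and every discarded entry of $\hat v$ is at most $Ca/\sqrt{C_1k}$ in absolute value.
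Since $\|u^*\|_1\le\sqrt k$,
\[
(H_s\hat v)^Tu^*\ge c_3a-Cc_0a-Ca/\sqrt{C_1}\ge c_3a/2
\]
for large $C_1$ and small $c_0$.
This gives $u^{\circ T}u^*\ge c$.
It also gives
\[
u^{\circ T}v\ge\|H_s\hat v\|_2-\sqrt s\,\|\hat v-v\|_\infty\ge c_3a/4.
\]

Let $W=a\int Tw\,d\mu$ and $V=a\int Twh\,d\mu$.
Using $\int T\,d\mu=0$ and $|e^{it}-1-it|\le t^2/2$, we have
\[
|W|=a\left|\int T\left(e^{ic_1u^{\circ T}(h-m)}-1\right)d\mu\right|\ge c_1c_3a/4-Cc_1^2a\ge ca
\]
for a small constant $c_1$.
By \eqref{eq:moments}, $V-Wm=a\int Tw(h-m)\,d\mu$ has Euclidean norm at most $Ca$.
Thus $\|V/W-m\|_2\le C$ and $\|V/W\|_\infty\le C$.
Replacing $V$ and $W$ by their estimates changes each coordinate of the quotient by at most $Cc_0/\sqrt k$.
Therefore
\[
\hat m=m+m'+m'',\qquad\|m'\|_2\le C,\qquad\|m''\|_\infty\le Cc_0/\sqrt k.
\]
Since $f_b=(b_0-u^Tm'-u^Tm'')+u^T(h-m)$, both inequalities in \eqref{eq:norms} follow. \qed

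\subsection{Proof of Lemma \ref{lem:drift}}

Denote the integral in the lemma by $I$.
Let $e_f=\|f-f^\circ\|\le C$ and $E=\{|f|\le\gamma\}$.
Recall that $f^\circ$ has the sign of $f^*$ and that $|f^*|\le|f^\circ|\le C|f^*|$.

On $\{|f^*|\le2\gamma\}$, the ratio $r$ is bounded, so Assumption \ref{as:margin} gives $\mu(|f^*|\le2\gamma)\le C\gamma$.
Splitting $E$ according to whether $|f^\circ|\ge2\gamma$, we obtain
\begin{equation}\label{eq:slab}
\gamma\int_E|T|\,d\mu\le\frac12\int_E|Tf^\circ|\,d\mu+C\gamma^3.
\end{equation}
Moreover, $K_\gamma(f)\ge\gamma^2/(1+|f|)$.
By \eqref{eq:moments}, the set $\{|f^*|\ge c,\ |f|\le C\}$ has $\mu$-measure at least $c$ for suitable constants.
Hence
\begin{equation}\label{eq:bulk}
\int K_\gamma(f)|Tf^\circ|\,d\mu\ge c_4\gamma^2.
\end{equation}
Let $S=1$ on $\{f>0\}$ and $S=-1$ elsewhere.
We distinguish two cases.

\textit{Case 1: $|\int TS\,d\mu|\le c_4/4$.}
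The function $K_\gamma(f)f-\gamma^2S$ vanishes outside $E$ and is at most $\gamma$ in absolute value on $E$.
By \eqref{eq:slab} and \eqref{eq:bulk},
\[
I\ge\int K_\gamma(f)|Tf^\circ|\,d\mu-\gamma\int_E|T|\,d\mu-\frac{c_4\gamma^2}{4}
\ge\frac{c_4\gamma^2}{4}-C\gamma^3.
\]
This proves the claim because $e_f\le C$.

\textit{Case 2: $|\int TS\,d\mu|>c_4/4$.}
Since $\int T\,d\mu=0$, the integrals of $T$ over $\{f>0\}$ and $\{f\le0\}$ both exceed $c_4/8$ in absolute value.
By the Cauchy--Schwarz inequality, both sets have $\mu$-measure at least $c$.
Also, $dq^*/d\mu=2/(1+r)$ and $\|\log r\|_{L^2(\mu)}\le C$.
It follows that $\tau\le q^*(f>0)\le1-\tau$ for a constant $\tau>0$.

Outside $E$, the integrand of $I$ is $\gamma^2T(f^\circ-f)/|f|$.
It can be negative only if $|f|>|f^\circ|\ge|T|$, so it is at least $-\gamma^2|f-f^\circ|$.
On $E$, the integrand is at least $|Tf^\circ|-\gamma|T|$.
Thus \eqref{eq:slab} gives
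\begin{equation}\label{eq:case2}
I\ge\frac12\int_E|Tf^\circ|\,d\mu-C\gamma^2e_f-C\gamma^3.
\end{equation}
If $e_f\le C_2\gamma$ for a constant $C_2$, then $I\ge-C\gamma^3$, which suffices.

Suppose that $e_f>C_2\gamma$.
Write $f^\circ=tf+e'g$, where $e'\ge0$ and $g$ is a unit vector orthogonal to $f$.
We have $|t|\le C$ because $\|f\|\ge1$.
Taking the inner product of the slopes with $u^\circ$ gives $|1-t|\le e'$, and hence $e_f\le Ce'$.
Apply Assumption \ref{as:gap} to $f/\|f\|$ and $g$, with width $\gamma/\|f\|$.
It provides a subset of $E$ of $\mu$-measure at least $c\gamma$ on which
\[
|f^\circ|\ge\kappa(\tau)e'-C\gamma\ge ce_f,
\]
provided that $C_2$ is large.
On this subset, $|T|\ge ce_f$ by \eqref{eq:T}.
Now \eqref{eq:case2} gives $I\ge c\gamma e_f^2-C\gamma^2e_f-C\gamma^3$, which is at least $\gamma^2e_f$ for large $C_2$. \qed

\subsection{Proof of Lemma \ref{lem:halving}}

We describe one stage, which turns a point $b'$ with $\|b'-b^*\|_2\le\rho$ into a point with error at most $\rho/2$.
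Let $b^c=H_s(b')$ and $R_1=3\sqrt s\rho$.
Then $\|b^c-b^*\|_2\le2\rho$, and so $\|b^c-b^*\|_1\le R_1$.
The set $B_\rho=B\cap\{\|b-b^c\|_1\le R_1\}$ contains $b^*$, and \eqref{eq:driftcond} holds throughout $B_\rho$.

With $n'$ observations, put $\iota=1+1/\log N$ and $\varsigma=R_1\sqrt{\log N}/(\bar G\sqrt{n'})$.
For $t=1,\dots,n'$, let
\[
b_t=\operatorname*{argmax}_{b\in B_\rho}\left\{\sum_{j<t}G_j^Tb-\frac{\|b-b^c\|_\iota^2}{2\varsigma(\iota-1)}\right\},\qquad G_t=G_\rho(b_t).
\]
The regularizer is $\varsigma^{-1}$-strongly convex for $\|\cdot\|_\iota$.
For such a regularizer, the regret against $b^*$ is at most its value at $b^*$ plus $\varsigma$ times the sum of the squared dual norms of the $G_t$ \cite[Theorem 2.11]{SS}.
These dual norms are at most $e\bar G$.
Therefore
\[
\sum_tG_t^T(b^*-b_t)\le C\bar GR_1\sqrt{n'\log N}.
\]
Solving the programs to inverse-polynomial accuracy only changes the constant.
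Each summand is at most $2\bar GR_1$ in absolute value.
Let $\bar b$ be the average of the $b_t$.
Azuma's inequality, \eqref{eq:driftcond} and convexity of the norm give, with probability at least $1-\zeta'$,
\[
A_\rho\left(\|\bar b-b^*\|_2-\rho/4\right)\le C\bar G\sqrt s\,\rho\sqrt{\frac{\log(N/\zeta')}{n'}}.
\]
Thus $n'\ge C\bar G^2s\log(N/\zeta')/A_\rho^2$ ensures $\|\bar b-b^*\|_2\le\rho/2$.

Run stages while $\rho>\phi$.
The $i$-th stage from the end has $A_\rho\ge2^{i-1}A$.
Give it $\lfloor2^{-i}n\rfloor$ observations and $\zeta'=2^{-i}\zeta$.
These choices meet the requirement of every stage, and a union bound completes the proof. \qed

\section{Proofs of Lower Bounds}\label{app:lower}

In this appendix, all constants are absolute.
Densities are taken with respect to the uniform distribution $U$ on $[-1,1]^d$, and $\alpha=1-\varepsilon\le1/2$.

\subsection{Construction}

Write $\thh(t)=\tanh(\sigma t/2)$.
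Fix $\phi\in(0,1/2]$ and a vector $v_0$ with first entry zero and $\|v_0\|_2\le1$.
Set
\[
t=x_1+v_0^Tx,\qquad \Pi=\frac34+\frac{1}{4N_0}\cdot\frac{\phi}{\phi^2+t^2},\qquad N_0=\E_U\frac{\phi}{\phi^2+t^2}\le\frac\pi2.
\]
Then $\Pi$ is a probability density with extra mass near the boundary $\{t=0\}$.
To a function $s$, we associate the observed densities
\begin{equation}\label{eq:instance}
p^\dagger=\Pi+1.2\,\alpha s,\qquad q^\dagger=\Pi-1.2\,\alpha s.
\end{equation}

\begin{lemma}\label{lem:instance}
Let $u$ be $k$-sparse with $1\le\|u\|_2\le2$.
Suppose that $s(-x)=-s(x)$ and that $\varrho=s/\thh(u^Tx)$ lies in $[0.9,1.1]$ almost everywhere.
Then \eqref{eq:instance} comes from an instance in $\mathcal M$ with $\theta^*=\sigma u$.
\end{lemma}

\begin{proof}
Let $p^*=(\varrho+s)/\E_U\varrho$ and $q^*=(\varrho-s)/\E_U\varrho$.
These are probability densities with ratio $\exp(\sigma u^Tx)$.
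We have
\[
\Pi\pm1.2\,\alpha s=1.2\,\alpha(\varrho\pm s)+(\Pi-1.2\,\alpha\varrho).
\]
The last term is positive and common to both datasets.
The inlier proportion is $1.2\,\alpha\E_U\varrho\ge\alpha$.

Both clean densities are at most $3$, which gives the tail bounds.
For each $A>0$, $q^*$ is bounded below on $\{|u^Tx|\le A\}$, whose complement has $U$-measure at most $C/A^2$.
With the Paley--Zygmund inequality under $U$, this gives the covariance bound.
Thus Assumption \ref{as:tail} holds.
Finally, $q^*$ is within a constant factor of the log-concave density $2/(1+e^{\sigma u^Tx})$, so Proposition \ref{prop:examples}(a) gives the other assumptions.
\end{proof}

For $v$ with first entry zero and $\|v\|_2=\phi$, let $y=v^Tx$ and
\[
s_v=\begin{cases}\thh(t+y),&|t|\le30(|y|+\phi),\\ \thh(t),&\text{otherwise}.\end{cases}
\]
In the second region, concavity of $\tanh$ on $[0,\infty)$ gives $\thh(t)/\thh(t+y)\in[30/31,30/29]$.
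So $s_v$ satisfies the ratio condition of Lemma \ref{lem:instance} with $u=e_1+v_0+v$.
Away from the boundary, the change of direction is absorbed by the unknown density $q^*$.

We compare each instance with the \emph{reference}, given by $s=\thh(t)$.
Both reference densities are at least $\Pi/5\ge c\phi/(\phi^2+t^2)$.
Given $x_2,\dots,x_d$, the variable $t$ has density at most $1/2$.
Since $y/\phi$ is sub-Gaussian, the $\chi^2$-divergence of one observation from the reference is at most
\begin{equation}\label{eq:chi}
Ca^2\,\E_U\left[y^2\,\frac{\phi^2+t^2}{\phi}\,\mathbf 1\{|t|\le30(|y|+\phi)\}\right]
\le Ca^2\,\frac{\E_U(|y|+\phi)^5}{\phi}\le Ca^2\phi^4.
\end{equation}

We also use the following consequence of the Cauchy--Schwarz inequality.
Let $v$ be uniform on a finite set $V$.
Given $v$, take at most $2n$ independent observations, each with $\chi^2$-divergence at most $\chi$ from a reference that does not depend on $v$.
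Let $L_v$ be their likelihood ratio.
Then any possibly randomized guess $\hat v$ satisfies
\begin{equation}\label{eq:guess}
P(\hat v=v)=\E_v\E_{\rm ref}\left[L_v\mathbf 1\{\hat v=v\}\right]\le|V|^{-1/2}e^{n\chi}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:lower}(i) and (iii)}

Take $v_0=0$.
The sparse Varshamov--Gilbert bound gives a set $V$ of $(k-1)$-sparse vectors of norm $\phi$, supported outside the first two coordinates, with mutual distances at least $\phi/2$ and
\[
\log|V|\ge\max\{\log16,\ ck\log(d/k)\}.
\]
The normalized vectors $e_1+v$ are more than $\phi/3$ apart, so an estimate with error below $\phi/6$ identifies $v$.
Let $\phi$ be a small constant times the minimum in (i).
Then \eqref{eq:chi} and \eqref{eq:guess} bound the probability of identification by $|V|^{-1/4}\le1/2$.
This proves (i).

For (iii), the function $s=\thh(x_1)$ satisfies Lemma \ref{lem:instance} with both $u=e_1$ and $u=1.05\,e_1$.
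For the second claim, take $v=\phi e_2$.
Then $\E_U|s_v-\thh(x_1)|\le C\sigma\phi^2$.
If $Ca\phi^2\le\eta$, the reference densities satisfy \eqref{eq:shared} for both directions. \qed

\subsection{Proof of Theorem \ref{thm:lower}(ii)}

Let $C_3$ be a large constant.
If $k<C_3\log(en)$, the hypothesis makes $na^2\beta^4$ small.
Take $v_0=0$, $\phi=\beta$ and $v=\beta e_2$.
By \eqref{eq:chi}, the laws of the data under this instance and under the reference are within total variation distance $1/3$.
Their supports differ, which proves the claim.

Now let $k\ge C_3\log(en)$.
We hide the second coordinate behind the uncertainty about the others.
Set
\[
k'=k-2,\qquad\phi=C_3\beta\sqrt{\log(en)},\qquad\omega=\frac1{40\beta}.
\]
For small $c$, we have $\beta\le\min\{\phi,0.01\}$, $\phi\le1/2$ and $\omega\ge1/\phi$.
Let $v_0$ have entries $1/\sqrt{k'}$ on coordinates $3,\dots,k$ and zeros elsewhere.
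By the Varshamov--Gilbert bound, there is a set $V$ of at least $2^{k'/8}$ vectors, with entries $\pm\phi/\sqrt{k'}$ on these coordinates and zeros elsewhere, any two of which differ in at least $k'/8$ places.
Define
\[
\Psi(\tau)=e^{-\tau^2/(2\phi^2)}\cos(\omega\tau),\qquad f_v=t+y+\beta x_2,\qquad g_v=\thh(\beta x_2)\Psi(f_v).
\]
Draw $v$ uniformly from $V$.
Hypothesis $0$ uses $s=s_v$, and hypothesis $1$ uses $s=s_v+g_v$.

\textit{Both hypotheses are admissible.}
The function $g_v$ is odd, and we check that $(s_v+g_v)/\thh(f_v)\in[0.9,1.1]$.
If $|t|>30(|y|+\phi)$, then $s_v/\thh(f_v)\in[30/31,30/29]$ and $|f_v|\ge29\phi$.
The latter gives $|g_v/\thh(f_v)|\le e^{-400}$.
In the remaining region, the addition formula for $\tanh$ gives
\[
s_v+g_v=\thh(f_v)\left\{1+\thh(t+y)\thh(\beta x_2)\right\}-\thh(\beta x_2)\left\{1-\Psi(f_v)\right\}.
\]
We have $|\thh(\beta x_2)|\le\sigma\beta/2$, $|1-\Psi(\tau)|\le2\omega\min\{1,|\tau|\}$ and $|\thh(\tau)|\ge(\sigma/3)\min\{1,|\tau|\}$.
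The ratio therefore differs from one by at most $\beta/2+3\beta\omega<0.1$.

By Lemma \ref{lem:instance}, the two hypotheses have $u=e_1+v_0+v$ and $u=e_1+\beta e_2+v_0+v$, respectively.
Their supports differ in coordinate $2$.
After normalization, all nonzero entries are at least $\beta/2$.

\textit{The vector $v$ cannot be learned.}
Integrating over $x_1$ as in \eqref{eq:chi}, the additional term $g_v$ contributes at most $Ca^2\beta^2\phi^2$ to the $\chi^2$-divergence.
So the bound $Ca^2\phi^4$ holds under both hypotheses.
Let $Z$ be any subset of the observations, with each observation generated under a prescribed one of the two hypotheses.
Let $v,v'$ be independent draws from the posterior given $Z$.
They have the same joint law as the true vector and a posterior guess.
Since $na^2\phi^4\le cC_3^4k$, \eqref{eq:guess} gives, for small $c$,
\begin{equation}\label{eq:collision}
P(v=v')\le2^{-k'/32}.
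\end{equation}

\textit{The hypotheses cannot be distinguished.}
Switch the $2n$ observations from hypothesis $0$ to hypothesis $1$ one at a time.
In one switch, the other observations $Z$ keep their joint law with $v$.
The conditional density of the switched observation changes by $\pm1.2\,\alpha\E[g_v\mid Z]$.
The total variation cost of the switch is thus at most $(\E\|\E[g_v\mid Z]\|^2_{L^2(U)})^{1/2}$.

Bound $\thh(\beta x_2)^2$ by one, extend the integral over $x_1$ to $\R$, and apply Plancherel's identity.
Integrating over the other coordinates gives
\[
\E\left\|\E[g_v\mid Z]\right\|^2_{L^2(U)}
\le\E\left[\frac1{2\pi}\int_\R|\hat\Psi(\xi)|^2\prod_j\operatorname{sinc}\left(\xi(v_j-v_j')\right)d\xi\right].
\]
The bracket is always at most $\int\Psi^2\le1$.
The transform $\hat\Psi$ is a sum of two Gaussian bumps of width $1/\phi$, centered at $\pm\omega$.
The frequencies $|\xi|<\omega/2$ therefore contribute at most $Ce^{-\omega^2\phi^2/8}$.
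For the other frequencies, we use $|\operatorname{sinc}\tau|\le\exp(-c'\min\{1,\tau^2\})$ with an absolute $c'>0$.
When $v\ne v'$, it bounds the product by $\exp(-c'\min\{k',\omega^2\phi^2\}/8)$ in absolute value.
The case $v=v'$ is controlled by \eqref{eq:collision}.

Both $k'$ and $\omega^2\phi^2$ exceed any prescribed multiple of $\log(en)$ when $C_3$ is large.
Each switch then costs at most $1/(6n)$, and the two mixtures are within total variation distance $1/3$.
Any test between them errs with probability at least $1/3$ on some instance. \qed

\subsection{Proof of the Lower Bound in Theorem \ref{thm:three}}

Let $h(x)=x$, $q^*=\delta=U$, $\theta_1^*=e_1$ and $\theta_2^*=e_2+v$, where $v$ ranges over the set $V$ used for Theorem \ref{thm:lower}(i).
The clean distributions are product measures on the cube with means of bounded Euclidean norm.
Hence Assumption \ref{as:tail} holds, and Proposition \ref{prop:examples}(a) gives the other assumptions.
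Only $p_2^\dagger$ depends on $v$, and its density is at least $1/2$.
Its $\chi^2$-divergence from the case $v=0$ is therefore at most
\[
C\alpha^2\left(\frac{\E_Ue^{2v^Tx}}{(\E_Ue^{v^Tx})^2}-1\right)\le C\alpha^2\phi^2.
\]
Apply \eqref{eq:guess} with $\phi$ equal to a small constant times the minimum in the theorem. \qed

\section{Proof of Proposition \ref{prop:examples}}\label{app:examples}

Constants here may depend on $L$, $M$, and the arguments $\tau$ and $R$ of the assumptions.
Probabilities under $q^*$ and $q_0$ differ by a factor of at most $M$, and $\|\cdot\|$ is equivalent to the $L^2(q_0)$ norm on $\F$.
We may therefore work under $q_0$.
We use two published facts.
\begin{itemize}
\item An isotropic log-concave density on $\R^j$ is at least $2^{-8j}$ on the centered ball of radius $1/9$. For $j=1$, it is at most $1$ everywhere \cite{LV}.
\item If $Y$ is log-concave and $Q\neq0$ is a polynomial of degree at most four, then $P(|Q(Y)|\le t\|Q(Y)\|_{L^2})\le Ct^{1/4}$ for $0<t\le1$, with $C$ absolute \cite{CW}.
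\end{itemize}

\subsection{Margin Assumption}

In case (a), $u^{*T}h$ is log-concave with variance at least $c$, so its density is bounded.
In case (b), $u^{*T}h$ has the law of $\sum_j\lambda_jY_j^2$ with independent standard normal $Y_j$ and $|\lambda_1|\ge|\lambda_2|\ge\cdots$.
The rank condition gives $\sum_{j\ge3}\lambda_j^2\ge c$, and hence $\sum_{i<j<l}\lambda_i^2\lambda_j^2\lambda_l^2\ge c$.
The characteristic function has modulus
\[
\prod_j(1+4\lambda_j^2\xi^2)^{-1/4}\le(1+c\xi^6)^{-1/4}.
\]
This is integrable, so the density is again bounded.

\subsection{Random Ellipses}

We restrict functions in $\F$ to a random closed curve, on which each $f$ becomes a trigonometric polynomial
\[
F(s)=a_f+\operatorname{Re}(c_fe^{-is}),\qquad s\in[0,2\pi].
\]
We write $W(f,g)=\operatorname{Im}(\bar c_fc_g)$.

In case (b), change variables so that $q_0=N(0,I)$.
Let $X,X'$ be independent with this law.
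Each point $X_s=X\cos(s/2)+X'\sin(s/2)$ also has law $q_0$.
For $f(x)=x^TAx+\text{const}$ with $A$ symmetric, $F(s)=f(X_s)$ has the stated form, where $c_f=Z^TAZ/2$ and $Z=X+iX'$.
If $g$ has matrix $B$, then
\[
8i\,W(f,g)=\sum_{j,k,l,m}(A_{jk}B_{lm}-B_{jk}A_{lm})\bar Z_j\bar Z_kZ_lZ_m.
\]
Its component in the fourth Wiener chaos has squared norm equal to a positive absolute constant times $\|A\otimes B-B\otimes A\|_F^2$.
Since $\operatorname{Cov}(f,g)=2\operatorname{tr}(AB)$, we obtain
\begin{equation}\label{eq:W}
\E W(f,g)^2\ge c\left(\operatorname{Var}f\operatorname{Var}g-\operatorname{Cov}(f,g)^2\right).
\end{equation}

In case (a), we need at most four functions at a time.
Project $h$ onto the span of their slopes.
The projected density is at least $c$ on a ball of radius $c$ around its mean $y_0$.
Let $X,X'$ be independent and uniform on the centered ball of half this radius, and use the curve $y_0+X\cos s+X'\sin s$.
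The law of each point is at most $C$ times the projected law.
Here $c_f=u^T(X+iX')$ for a function with slope $u$, and \eqref{eq:W} follows by direct calculation.

\subsection{No-Gap Assumption}

Let $f,g$ be as in Assumption \ref{as:gap}.
Chebyshev's inequality gives $|\E f|\le C(\operatorname{Var}f)^{1/2}$, so $\operatorname{Var}f\ge c$.
It suffices to treat small $\gamma$, since the probability in question increases with $\gamma$.

\textit{Case (a).}
Project onto a plane containing both slopes, and make the projected law isotropic.
Consider a side of the line $\{f=0\}$ whose interior does not contain the origin.
It has mass at least $c$, and one-dimensional marginal densities are bounded.
So it contains a point of density at least $c$, at distance at least $c$ from the line and at most $C$ from the origin.
By log-concavity, the density is at least $c$ on the convex hull of this point and the centered ball of radius $1/9$.
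The hull contains a disk of radius $c$ centered on the line.
Since $g$ has distance one from the multiples of $f$, we have $|g|\ge c$ at some point of the line in the inner half of this disk.
A rectangle of size $c\times c\gamma$ around this point gives the required mass.

\textit{Case (b).}
Write $g=tf+\tilde g$ with $\operatorname{Cov}(f,\tilde g)=0$.
Then $|t|\le C$ and $1\le\|\tilde g\|\le C$.
Let $F$ and $G$ be the restrictions of $f$ and $\tilde g$ to the random ellipse.
The values $F(0)=f(X)$ and $F(\pi)=f(X')$ are independent.
By the Carbery--Wright and Markov inequalities, there is an event of probability at least $c$ on which $F(0)\ge c$, $F(\pi)\le-c$, and the coefficients of $F$ and $G$ are at most $C$.
On this event, $F$ has two zeros $s_1,s_2$ with $|e^{is_1}-e^{is_2}|\ge c$.

If $\operatorname{Var}\tilde g$ is below a sufficiently small constant, then $|\E\tilde g|\ge c$.
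Markov's inequality then shows that $\min_s|G(s)|\ge c$ on at least half of the event.
Otherwise, \eqref{eq:W} and the Carbery--Wright inequality give $|W(f,\tilde g)|\ge c$ on at least half of the event.
The chord from $e^{is_1}$ to $e^{is_2}$ is orthogonal to $c_f$, so
\[
|G(s_1)-G(s_2)|=|e^{is_1}-e^{is_2}|\,\frac{|W(f,\tilde g)|}{|c_f|}\ge c.
\]
In both cases, with probability at least $c$, we have $|G|\ge c$ at a zero of $F$.
Both functions are $C$-Lipschitz, so $|F|\le\gamma$ and $|tF+G|\ge c$ on an arc of length $c\gamma$.
Averaging over $s$ proves the claim.

\subsection{Dependency Assumption}

Let $F=(F_1,F_2)$ and $G=(G_1,G_2)$ be the restrictions of $\ell$ and $f$ to the random ellipse, with the $L^2[0,2\pi]$ norm.
By \eqref{eq:W} and the Carbery--Wright and Markov inequalities, with probability at least $1/2$,
\begin{equation}\label{eq:compact}
\|F\|\le C,\qquad c\le\|G\|\le C,\qquad|W(\ell_1,\ell_2)|\ge c,
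\end{equation}
and $\|G-F\|\ge c\|f-\ell\|$.
The lower bounds on the norms follow by considering the values at $s=0$.
After averaging over the ellipse, it suffices to prove
\begin{equation}\label{eq:circle}
\int_0^{2\pi}\Delta(G,F)^2\,ds\ge c\|G-F\|^2
\end{equation}
on the compact set of pairs of trigonometric polynomials described by \eqref{eq:compact}.

Suppose that \eqref{eq:circle} fails, and pass to a convergent sequence of counterexamples.
By \eqref{eq:Delta}, the limit gives either $G\notin\{0,F\}$ with
\begin{equation}\label{eq:global}
(e^{F_1}-1)(e^{G_2}-1)=(e^{F_2}-1)(e^{G_1}-1),
\end{equation}
or a nonzero limit $Q$ of $(G-F)/\|G-F\|$ with
\begin{equation}\label{eq:local}
(e^{F_1}-1)e^{F_2}Q_2=(e^{F_2}-1)e^{F_1}Q_1.
\end{equation}
Each trigonometric polynomial is a combination of $1$, $z$ and $1/z$, where $z=e^{is}$.
Both identities therefore extend to all complex $z\ne0$.
Choose $z_j\to\infty$ with $F_1(z_j)=2\pi ij$ for large integers $j$.
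Since $W\ne0$, the ratio of the coefficients of $z$ in $F_2$ and $F_1$ is not real.
Hence $|\operatorname{Re}F_2(z_j)|\to\infty$.

Evaluating \eqref{eq:local} at $z_j$ shows that $Q_1$ has infinitely many zeros.
Thus $Q_1=0$ and then $Q_2=0$, a contradiction.

Evaluating \eqref{eq:global} at $z_j$ gives $G_1(z_j)\in2\pi i\Z$ for large $j$.
Write $G_1=t_1F_1+t'+t''/z$ with complex coefficients.
The differences $G_1(z_{j+1})-G_1(z_j)$ tend to $2\pi it_1$, so $t_1\in\Z$.
The convergent sequence $t'+t''/z_j$ then lies in $2\pi i\Z$, which forces $t''=0$ and $t'\in2\pi i\Z$.
Since $G_1$ and $F_1$ are real on the unit circle, $t'=0$.
Thus $G_1=t_1F_1$, and by symmetry $G_2=t_2F_2$ with $t_2\in\Z$.

For an integer $t$, let $P_t(y)=(y^t-1)/(y-1)$, which is a Laurent polynomial with $P_t(1)=t$.
Equation \eqref{eq:global} becomes $P_{t_1}(e^{F_1})=P_{t_2}(e^{F_2})$.
At $z_j$, the left side equals $t_1$, while $e^{F_2(z_j)}$ takes infinitely many values.
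So $P_{t_2}$ is identically $t_1$, which forces $t_1=t_2\in\{0,1\}$.
This contradicts $G\notin\{0,F\}$ and proves \eqref{eq:circle}. \qed

\end{document}
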